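# Online Generalized Additive Models with a Time Trend and Fractional Brownian Covariates: The Oracle Threshold and the Exact Risk beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smooth backfitting estimates each component of a generalized additive model as accurately as if the others were known, provided that the covariates have a regular joint density. In a data stream, time is often a covariate and the other covariates are functions of it, so no such density exists. We study this case for exponential family responses, components with $s\ge2$ derivatives, and independent fractional Brownian covariates folded into $[0,1]$. All results are conditional on a covariate path with positive occupation densities, and the trend may depend on that path. At interior points, the effect of a covariate with Hurst index $H$ can be estimated with the oracle property, uniformly over the smoothness class, if and only if $H<s/(2s+1)$. Above this threshold, the error curve of our estimate, multiplied by $N^{(s-H)/(2s)}$, converges on interior intervals to a centered, time-changed Brownian motion. In that range we also obtain the exact local minimax constant for pointwise error quantiles. The upper bounds are attained in one pass over a stream of known length $N$.

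*Key words and phrases:* Concurvity; Generalized additive models; Local time; Oracle property; Streaming data

## 1. Introduction

Generalized additive models (GAM) owe much of their appeal to the oracle property: to first order, not knowing the other components costs nothing. Mammen et al. (1999) proved it for smooth backfitting in additive models, and Yu et al. (2008) for GAM. Yang et al. (2024) carried it over to streaming data by storing expansions of the quasilikelihood at past estimates. These proofs invert a backfitting operator whose off-diagonal entries are Hilbert–Schmidt, which requires densities for pairs of covariates.

A common streaming design violates this requirement. Suppose that a count is regressed on a smooth function of time and a smooth function of temperature. Temperature is itself a function of time, so the design lies on a curve. Every function of temperature is then a function of time, and the backfitting operator on $L^2$ is not injective. This is an extreme form of concurvity (Buja et al., 1989). Only the roughness of the covariate can separate the components. We ask whether the oracle property can survive, and what replaces it when it does not.

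The closest earlier work concerns linear effects. Rice (1986) and Dominici et al. (2004) showed the need to undersmooth the trend. Datta and Stein (2025) determined when the slope on a Gaussian field is consistently estimable under confounding on a fixed domain. Huang (2026) gave minimax rates for a scalar effect in a spectral model of confounding. Dong and Linton (2018) studied nonparametric additive models with a trend and with stationary and integrated regressors over a growing time span. That roughness can make a decomposition unique is also familiar from rough path theory (Friz and Shekhar, 2013). We know of no published oracle threshold, functional limit or exact minimax constant for a nonparametric effect in the design considered here.

We obtain all three for independent fractional Brownian covariates folded into $[0,1]$, conditionally on a path with positive occupation densities. For twice differentiable components, the uniform oracle property is attainable exactly when $H<2/5$. A Brownian covariate lies above the threshold for every $s$. Above the threshold the errors at different points are no longer asymptotically independent. They accumulate along the covariate axis like a Brownian motion, at a speed inversely proportional to a weighted local time. The reason is that the degenerate backfitting criterion, after rescaling, converges to a weighted $L^2$ norm of the *derivatives* of the components.

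Section 2 describes the model and the online estimate. Section 3 states the results, and Section 4 discusses their scope. The proofs follow in Sections S.1–S.3.

## 2. Methodology

### 2.1 The model and the oracle benchmark

Let $W_1,\dots,W_d$ be independent two-sided fractional Brownian motions with $W_j(0)=0$ and
$$\mathrm E\{W_j(t)-W_j(u)\}^2=\sigma_j^2|t-u|^{2H_j},\qquad \sigma_j>0,\quad 0<H_j<1.$$
With $\Lambda(y)=\operatorname{dist}(y,2\mathbb Z)$, the covariates are $X_j(t)=\Lambda(W_j(t))$, and we put $X_0(t)=t$. The arrival times $T_1<\dots<T_N$ are the ordered values of an independent uniform sample on $[0,1]$. Write $X_{ij}=X_j(T_i)$.

Fix an integer $s\ge2$. Let $\mathcal H$ be the space of tuples $\phi=(\phi_0,\dots,\phi_d)$ of functions in the Sobolev space $W^{s,2}[0,1]$ that are centered, $\int_0^1\phi_j=0$, for $j\ge1$. Put $\eta_\phi(t)=\sum_{j=0}^d\phi_j(X_j(t))$. Given the paths and the times, the responses are independent with
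$$\mathrm E Y_i=\mu(\eta_i),\qquad \operatorname{var}Y_i=V(\mu(\eta_i)),\qquad \eta_i=\eta_\beta(T_i),$$
where $\mu$ is the known inverse link and $\beta\in\mathcal H$. Define the weights and scores by
$$\Omega=\mu'^2/V(\mu),\qquad \omega(t)=\Omega(\eta_\beta(t)),\qquad \varepsilon_i=\{Y_i-\mu(\eta_i)\}\,\Omega(\eta_i)/\mu'(\eta_i).$$

For continuous $f$, let $p_j[f]$ be the density of the measure $A\mapsto\int_0^1f(t)1\{X_j(t)\in A\}dt$, and let $p_j=p_j[1]$. These densities exist and are continuous, because fractional Brownian motion has a jointly continuous local time (Berman, 1973).

For a kernel $K$, with $K_h=K(\cdot/h)/h$, the oracle benchmark is
$$\beta_j^{or}(x)=K_h*\beta_j(x)+\frac1{Np_j[\omega](x)}\sum_{i=1}^NK_h(x-X_{ij})\varepsilon_i. \tag{2.1}$$
This is the usual leading term of a local quasilikelihood fit when the other components are known (Fan et al., 1995). For $s=2$ it has the form of bias and variance attained by local linear smooth backfitting in regular designs.

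### 2.2 Online estimation

Set $\delta=N^{-1/(2s)}$ and $k=\lceil\delta^{-1}\log N\rceil$. Let $\mathcal H_N\subset\mathcal H$ consist of tuples of natural splines of degree $2s-1$ with knots $0,1/k,\dots,1$.

As in Yang et al. (2024), each observation is expanded at a running estimate. Ours is an online Newton step (Hazan et al., 2007). Let $z_i$ stack the B-splines of degree $2s-1$ on these knots, evaluated at $X_{i0},\dots,X_{id}$. Let $\Theta$ be the cube of coefficient vectors with entries bounded by a large constant $B'$, specified in Section S.3.1. Starting from $\theta_1=0$ and $A_0=I$, compute
$$\tilde\eta_i=z_i^\top\theta_i,\qquad A_i=A_{i-1}+z_iz_i^\top,\qquad \theta_{i+1}=\operatorname{Proj}_\Theta^{A_i}\big[\theta_i+c_0A_i^{-1}z_i\{Y_i-\mu(\tilde\eta_i)\}\big].$$
The projection is in the norm defined by $A_i$, and $c_0=2/\min_{|u|\le(d+1)B'}\mu'(u)$.

With working responses $Z_i=\tilde\eta_i+\{Y_i-\mu(\tilde\eta_i)\}/\mu'(\tilde\eta_i)$, let $\hat\phi$ minimize
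$$\sum_{i=1}^N\Omega(\tilde\eta_i)\{Z_i-\eta_\phi(T_i)\}^2+\lambda\sum_{j=0}^d\|\phi_j^{(s)}\|_2^2 \tag{2.2}$$
over $\mathcal H_N$. The constant $\lambda>0$ does not grow with $N$, so $\hat\phi$ is undersmoothed. Following the resmoothing idea of Horowitz et al. (2006), the final estimate is
$$\hat\beta_j(x)=K_h*\hat\phi_j(x),\qquad h\le x\le1-h.$$

The coefficients of (2.2) are sums over observations. The procedure therefore makes one pass and stores $O(k^2)=O(N^{1/s}\log^2N)$ numbers. For a given $\lambda$ it uses neither $H_j$ nor $\sigma_j$.

## 3. Theoretical Analysis

We impose the following assumptions.

**(A1)** The covariate path belongs to the event $\mathcal C=\{\min_{j\ge1}\min_xp_j(x)>0\}$.

**(A2)** The law of $Y_i$ belongs to a nondegenerate natural exponential family, with natural parameter $\vartheta(\eta_i)$. Here $\vartheta$ is a $C^2$ map from $\mathbb R$ into the interior of the parameter space, and $\vartheta'>0$.

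**(A3)** For a known $B$, $\beta$ lies in the class $\mathcal B\subset\mathcal H$ defined by $\max_{j\ge0}\|\beta_j\|_\infty\le B$, $\|\beta_0^{(s)}\|_2\le B$ and $\max_{j\ge1}\|\beta_j^{(s)}\|_\infty\le B$.

**(A4)** The kernel $K\in C^s(\mathbb R)$ is supported in $[-1,1]$, integrates to one and has vanishing moments of orders $1,\dots,s-1$. The bandwidth satisfies $h\asymp N^{-1/(2s+1)}$.

Assumption (A1) is the usual positivity of marginal densities. Its probability tends to one as the $\sigma_j$ grow, since $p_j$ is then a fine Riemann sum of a continuous, compactly supported density. Assumption (A2) covers Gaussian regression with known variance, and logistic, probit and Poisson regression.

Every result below holds for almost every path in $\mathcal C$, with an exceptional set that does not depend on $\beta$. Probabilities are conditional on the path, and constants may depend on it.

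### 3.1 The limit of the backfitting criterion

For $\delta>0$, the population version of (2.2) gives the quadratic form
$$\|\phi\|_\delta^2=\int_0^1\omega\,\eta_\phi^2\,dt+\lambda\delta^{2s}\sum_{j=0}^d\|\phi_j^{(s)}\|_2^2 .$$
Write $r_j=\delta^{H_j}$ and $a_j=H_j/s$. For a centered function $f=\sum_{n\ge1}f[n]\sqrt2\cos(\pi n\,\cdot)$, let
$$|f|_r^2=\sum_{n\ge1}\min(1,n^2r^2)f[n]^2.$$
Finally, define
$$c_j=\frac{\sigma_j^2\,\Gamma(2H_j+1)\sin(\pi H_j)}{2s\sin(\pi H_j/s)},\qquad q_j=c_j\,p_j[\omega^{1-a_j}],\qquad \mathcal D_j(\psi)=\lambda^{a_j}\int_0^1q_j\psi'^2 .$$

**Theorem 1.** *Under (A1), the following hold for every continuous $\omega>0$ and every $\lambda>0$.*

1. *There is $C$ such that $\sum_{j\ge1}|\phi_j|_{r_j}^2\le C\|\phi\|_\delta^2$ for all small $\delta$ and all $\phi\in\mathcal H$.*
2. *Let $\|\phi^\delta\|_\delta$ be bounded along a sequence $\delta\to0$. Along a subsequence, $r_j\phi_j^\delta$ converges in $L^2$ to some $\psi_j\in W^{1,2}$ for each $j\ge1$, and $\liminf\|\phi^\delta\|_\delta^2\ge\sum_{j\ge1}\mathcal D_j(\psi_j)$.*
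3. *Let $j\ge1$, $\epsilon>0$, and let $\psi$ be a centered cosine polynomial. There are smooth functions $m_\delta$, converging uniformly to $\psi(X_j)$, such that the tuple with $\phi_0^\delta=-m_\delta/r_j$, $\phi_j^\delta=\psi/r_j$ and other entries zero satisfies $\limsup_{\delta\to0}\|\phi^\delta\|_\delta^2\le\mathcal D_j(\psi)+\epsilon$.*

*The statements remain true, with the same $\mathcal D_j$, if the penalties on $\phi_1,\dots,\phi_d$ have any other fixed positive weight.*

Part 1 replaces the bounded inverse of the classical theory. Parts 2 and 3 are of Γ-convergence type. The constant $c_j$ is the least energy per unit time needed to follow $W_j$ by a smooth curve, a quantity studied by Kabluchko and Lifshits (2017) for first derivatives. Theorem 1 shows that fine oscillations of the covariate effects cannot lower this cost.

In regular designs, backfitting contracts by a factor bounded away from one. Here the factor tends to one at an explicit speed.

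**Corollary 1.** *Assume (A1)–(A3), with $d=1$ and $\beta$ fixed. Minimize (2.2) alternately over the trend and over the covariate effect together with an additive constant. The spectral radius of one sweep is $1-\{\gamma_1+o_P(1)\}N^{-H_1/s}$, where*
$$\gamma_1=\inf_{\psi\ \mathrm{nonconstant}}\frac{\mathcal D_1(\psi)}{\inf_c\int(\psi-c)^2p_1[\omega]}>0.$$

### 3.2 The oracle threshold

We say that an estimate of $\beta_j(x)$ has the *oracle property* if it differs from (2.1) by $o_P(N^{-s/(2s+1)})$, uniformly over $\mathcal B$.

**Theorem 2.** *Assume (A1)–(A4), and fix $j\ge1$ and $x\in(0,1)$.*

1. *If $H_j<s/(2s+1)$, then $\hat\beta_j(x)$ has the oracle property, whatever the other Hurst indices are.*
2. *If $H_j\ge s/(2s+1)$, then no estimate, online or batch, has the oracle property.*

### 3.3 Limit law and exact risk above the threshold

For a standard Brownian motion $\mathbb W$, let
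$$\mathbb B_j(x)=\int_0^1\frac{y-1\{y>x\}}{\sqrt{q_j(y)}}\,d\mathbb W(y),\qquad G_j(x)=\operatorname{var}\mathbb B_j(x)=\int_0^x\frac{y^2\,dy}{q_j(y)}+\int_x^1\frac{(1-y)^2\,dy}{q_j(y)} .$$
Thus $\mathbb B_j$ is a Brownian motion run on the clock $\int_0^xdy/q_j(y)$ and centered to integrate to zero.

**Theorem 3.** *Assume (A1)–(A4), with $\beta$ fixed and $H_j>s/(2s+1)$. For every compact interval $I\subset(0,1)$,*
$$N^{(1-a_j)/2}(\hat\beta_j-\beta_j)\ \Longrightarrow\ \{(1-a_j)\lambda^{-a_j}\}^{1/2}\,\mathbb B_j\quad\text{in }C(I).$$

In particular, the uniform error on $I$ has the same order as the pointwise error, with no logarithmic factor. The link enters through $\omega^{1-H_j/s}$ in place of the usual weight $\omega$.

For example, take $s=2$, a Brownian covariate and the identity link with standard normal noise. The error of $\hat\beta_j(x')-\hat\beta_j(x)$, multiplied by $N^{3/8}$, is asymptotically normal with variance
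$$\frac{3}{\sqrt2\,\sigma_j^2\lambda^{1/4}}\int_x^{x'}\frac{dy}{p_j(y)} .$$

For optimality we use the criterion of Huber (1968). Fix $\beta^*\in\mathcal B$, $M>0$ and $\alpha\in(0,1/2)$, and let $z$ be the upper $\alpha$ quantile of the standard normal law. Put
$$\mathcal B_N=\Big\{\beta^*+\phi:\ \phi\in\mathcal H,\ \|\phi_0^{(s)}\|_2\le M,\ \max_{l\ge1}\|\phi_l^{(s)}\|_\infty\le M,\ \max_{l\ge0}\|\phi_l\|_\infty\le1/\log N\Big\},$$
and take $B$ large enough that $\mathcal B_N\subset\mathcal B$. For an estimate $\hat b$ of $\beta_j(x)$, define
$$\mathcal R_N(\hat b)=\inf\Big\{e:\ \sup_{\beta\in\mathcal B_N}\max_\pm P_\beta\big(\pm\{\hat b-\beta_j(x)\}>e\big)\le\alpha\Big\}.$$

**Theorem 4.** *Assume (A1)–(A4), $H_j>s/(2s+1)$ and $x\in(0,1)$. With $a=a_j$ and $G_j$ evaluated at $\beta^*$, the infimum over all estimates satisfies*
$$\inf_{\hat b}\mathcal R_N(\hat b)=\{1+o(1)\}\,G_j(x)^{1/2}\Big(\frac M{\sqrt a}\Big)^{a}\Big(\frac z{\sqrt{(1-a)N}}\Big)^{1-a}.$$
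*The online estimate $\hat\beta_j(x)$ with $\lambda=az^2/\{(1-a)M^2\}$ attains this value.*

The passage from a quadratic form to a minimax bound follows Donoho (1994); see also Armstrong and Kolesár (2018). The new step is the evaluation of that form in Theorem 1.

## 4. Discussion

In the ranges of Theorems 2(1) and 4, a single pass loses nothing to first order. The loss above the threshold comes from the design.

The lower bounds use trends chosen after the path, as is appropriate when the trend stands for unmeasured confounders. They do not cover a trend that must be fixed independently of the path. We have also not determined the limit law at $H_j=s/(2s+1)$, or treated correlated covariates or an unknown horizon.

## S.1 Auxiliary Lemmas

Below, $c$, $C$ and small exponents $\epsilon$ are positive constants that may change from line to line. In Sections S.1 and S.2, probability refers to the paths.

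Each $W_j$ is locally Hölder of every order below $H_j$. Let $(\mathcal F_t)$ be the filtration of the Brownian motions in the moving average representation of Mandelbrot and Van Ness (1968). For $t\ge\tau$,
$$W_j(t)=m_j(t)+\zeta_j(t), \tag{S.1}$$
where $m_j(t)$ is $\mathcal F_{t-\tau}$-measurable. The $\zeta_j(t)$ are independent of each other and of $\mathcal F_{t-\tau}$, and are centered normal with variance a fixed positive multiple of $\tau^{2H_j}$.

**Lemma 1.** *On a bounded interval, let $M_t$ be a progressively measurable $n\times n$ matrix process for a filtration $(\mathcal G_t)$, with $0\preceq M_t\preceq RI$. Put $\bar M_t=\mathrm E(M_t\mid\mathcal G_{t-\tau})$. Each of the inequalities*
$$\int M_t\,dt\succeq\tfrac12\int\bar M_t\,dt-\tau RyI,\qquad \int M_t\,dt\preceq2\int\bar M_t\,dt+\tau RyI$$
*holds with probability at least $1-ne^{-y}$.*

*Proof.* By convexity, $\mathrm E(e^{\pm M_t/R}\mid\mathcal G_{t-\tau})\preceq\exp\{(e^{\pm1}-1)\bar M_t/R\}$. We use the inequality $\mathrm E\operatorname{tr}e^{A+Z}\le\operatorname{tr}\exp(A+\log\mathrm Ee^Z)$ for a fixed symmetric $A$ and a random symmetric $Z$ (Tropp, 2012, Corollary 3.3).

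Let $S_u$ be the sum of $\{\pm M_t-(e^{\pm1}-1)\bar M_t\}/R$ over the points $t\in u+\tau\mathbb Z$ of the interval. Successive conditioning gives $\mathrm E\operatorname{tr}e^{S_u}\le n$. Since $\operatorname{tr}\exp$ is convex, the same bound holds for $\tau^{-1}\int_0^\tau S_u\,du$. Apply Markov's inequality, and note that $1-e^{-1}>1/2$ and $e-1<2$. □

Write $\Delta_\tau^sF(t)=\sum_{i=0}^s(-1)^i\binom siF(t-i\tau)$. Let $\bar H=\max_jH_j$, and fix $\gamma\in(\bar H,1)$.

**Lemma 2.** *For almost every path in $\mathcal C$ there is $c>0$ with the following property. For all small $\tau\in\{2^{-i}\}$ and all centered cosine polynomials $f_1,\dots,f_d$ of degree at most $\tau^{-\gamma}$, the function $F=\sum_jf_j(X_j)$ satisfies*
$$\int_{s\tau}^1(\Delta_\tau^sF)^2dt\ge c\sum_j|f_j|_{\varrho_j}^2,\qquad \varrho_j=\tau^{H_j}.$$

*Proof.* Let $\ell=\log(1/\tau)$ and $\bar m_j=\Lambda(m_j)$. Throughout, $t\in[s\tau,1]$.

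*Step 1: the predicted path covers $[0,1]$.* We show that, for some $A$ depending on the path and all small $\tau$,
$$\operatorname{Leb}\{t:|\bar m_j(t)-y|\le A\varrho_j\}\ge c\varrho_j\qquad\text{for all }y\in[0,1]. \tag{S.2}$$
Drop the index $j$. Split $[0,1]$ into $\lceil1/\varrho\rceil$ equal cells $J$, and put $\pi_t(J)=P(X(t)\in J\mid\mathcal F_{t-\tau})$. By Lemma 1 with $y=\ell^2$ and the Borel–Cantelli lemma, for all small $\tau$ and all $J$,
$$\tfrac12\int\pi_t(J)dt-\tau\ell^2\le\operatorname{Leb}\{t:X(t)\in J\}\le2\int\pi_t(J)dt+\tau\ell^2 .$$
The middle term lies between $c\varrho$ and $C\varrho$, and $\tau\ell^2=o(\varrho)$.

Since $\pi_t(J)\ge c$ when $\bar m(t)\in J$, the left inequality shows that $\bar m$ spends time at most $C\varrho$ in each cell. Since $\Lambda$ is 1-Lipschitz, $\pi_t(J)\le2\exp\{-c\operatorname{dist}(\bar m(t),J)^2/\varrho^2\}$. The times at which this distance exceeds $(A-1)\varrho$ therefore contribute at most $C\varrho\sum_{i\ge A-2}e^{-ci^2}$ to $\int\pi_t(J)dt$. For large $A$, the right inequality gives (S.2).

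*Step 2: concentration.* Regard $f_j$ as an even, 2-periodic function on $\mathbb R$, so that $f_j(X_j)=f_j(W_j)$. Define the events
$$E_t=\{|W_j(t-i\tau)-m_j(t)|\le\ell\varrho_j\text{ for all }j\text{ and }1\le i\le s\},\qquad E_t'=\{|\zeta_j(t)|\le\ell\varrho_j\text{ for all }j\}.$$
Then $E_t\in\mathcal F_{t-\tau}$ and $P(E_t^c)\le Ce^{-c\ell^2}$. Almost surely, $E_t$ thus fails on a set of times of measure at most $\tau$ for all small $\tau$. Hence (S.2) remains true when restricted to the times at which $E_t$ holds.

Consider the quadratic form $M_t(f)=1_{E_t\cap E_t'}\{\Delta_\tau^sF(t)\}^2$. If $|y-y'|\le2\ell\varrho_j$, the Cauchy–Schwarz inequality gives $|f_j(y)-f_j(y')|\le C\ell\tau^{-\gamma/2}|f_j|_{\varrho_j}$. The coefficients of $\Delta_\tau^s$ sum to zero, so $M_t(f)\le C\ell^2\tau^{-\gamma}\sum_j|f_j|_{\varrho_j}^2$ with a nonrandom $C$.

Apply Lemma 1 in coordinates where the last sum is the squared Euclidean norm. The dimension is at most $d\tau^{-\gamma}$. Almost surely, for all small $\tau$ and all $f$,
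$$\int M_t(f)dt\ge\tfrac12\int\bar M_t(f)dt-C\ell^4\tau^{1-\gamma}\sum_j|f_j|_{\varrho_j}^2. \tag{S.3}$$

*Step 3: the conditional mean.* Given $\mathcal F_{t-\tau}$ and $E_t'$, only the independent terms $f_j(W_j(t))$ of $\Delta_\tau^sF(t)$ are random. Its second moment is at least the sum of their variances. Write each variance as half the mean squared difference of two independent copies, and bound the normal density from below. By evenness and periodicity, $m_j$ may be replaced by $\bar m_j$. For $\ell\ge A+1$ this gives
$$\bar M_t(f)\ge c\,1_{E_t}\sum_j\varrho_j^{-2}\int_0^11\{|y-\bar m_j(t)|\le A\varrho_j\}\int_{-\varrho_j}^{\varrho_j}\{f_j(y+u)-f_j(y)\}^2du\,dy .$$
Integrate over $t$ using (S.2). Evenness and Parseval's identity yield
$$\int\bar M_t(f)dt\ge c\sum_j\sum_nf_j[n]^2\,\varrho_j^{-1}\int_{-\varrho_j}^{\varrho_j}\sin^2(\pi nu/2)\,du\ge c\sum_j|f_j|_{\varrho_j}^2 .$$
Together with (S.3), this proves the lemma. □

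## S.2 Proof of Theorem 1

### S.2.1 Proof of part 1

Put $\mathcal E(\tau)=\sum_{j\ge1}|\phi_j|^2_{\tau^{H_j}}$ and $\mathcal T(\tau)=\sum_{j\ge1}\sum_{n>\tau^{-\gamma}}\phi_j[n]^2$. For dyadic $\tau\le\delta$, apply Lemma 2 to the truncated cosine series of the $\phi_j$. The $p_j$ are bounded and $\|\Delta_\tau^s\phi_0\|_2\le\tau^s\|\phi_0^{(s)}\|_2$. Hence
$$\mathcal E(\tau)\le C\{\|\phi\|_\delta^2+\mathcal T(\tau)\}.$$
Rounding $\tau$ down to a dyadic number extends this to every $\tau\le\delta$.

Moreover $\mathcal T(\tau)\le\mathcal E(\tau^{\gamma/\bar H})$, and $\gamma/\bar H>1$. A fixed number of iterations therefore gives $\mathcal E(\delta)\le C\{\|\phi\|_\delta^2+\mathcal E(\delta^A)\}$ for some $A$ with $A\min_jH_j\ge s$.

Now use $|f|_r\le r\|f'\|_2$, $\|f'\|_2\le C(\|f\|_2+\|f^{(s)}\|_2)$ and $\|f\|_2\le|f|_r/r$. They give
$$\mathcal E(\delta^A)\le C\{\delta^{2s-2}\mathcal E(\delta)+\|\phi\|_\delta^2\}.$$
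For small $\delta$ the first term is absorbed, which proves part 1. □

We record two consequences. Write $\phi_j=u_j+v_j$, where $u_j$ contains the frequencies $n\le1/r_j$. Then
$$r_j\|u_j\|_\infty+r_j\|u_j'\|_2+r_j^s\|u_j^{(s)}\|_2+\|v_j\|_2\le C\|\phi\|_\delta. \tag{S.4}$$
On an interval $J$ of length comparable to $\delta$, Sobolev's inequality reads
$$\sup_J|f|\le C\{\delta^{-1/2}\|f\|_{L^2(J)}+\delta^{s-1/2}\|f^{(s)}\|_{L^2(J)}\}. \tag{S.5}$$
Apply it to $\phi_j=u_j+v_j$ and to $\phi_0=-\sum_ju_j(X_j)+\{\eta_\phi-\sum_jv_j(X_j)\}$. This gives
$$\sum_{j=0}^d\|\phi_j\|_\infty\le\kappa\|\phi\|_\delta,\qquad \kappa=C\delta^{-\max(\bar H,1/2)}. \tag{S.6}$$

### S.2.2 Filters of the covariate path

Let $\mathbb G=\{e^{-\sqrt i}:i\ge1\}$. Ratios of consecutive points of this grid tend to one. A nonnegative random quantity with mean $O(\delta^\epsilon)$ tends to zero almost surely along $\delta\in\mathbb G$. Write $D(t,u)=1+|t-u|/\delta$.

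The spectral density of $W_j$ is
$$S_j(\xi)=(2\pi)^{-1}\sigma_j^2\,\Gamma(2H_j+1)\sin(\pi H_j)\,|\xi|^{-2H_j-1},$$
in the sense that $\sigma_j^2|v|^{2H_j}=2\int(1-\cos v\xi)S_j(\xi)d\xi$. Euler's beta integral gives $\int\xi^{2s}(1+\xi^{2s})^{-1}S_j=c_j$.

For a compactly supported finite signed measure $\nu$ of mass zero, put
$$U_j[\nu](t)=r_j^{-1}\int W_j(t-\delta v)\,\nu(dv).$$
This is a stationary Gaussian process with variance $\int|\hat\nu|^2S_j$ and covariance $O(D^{2H_j-2})$. Thus $\int_0^tU_j[\nu]U_l[\nu]$ has variance $O(\delta^\epsilon)$. Taking rational $t$ and approximating by step functions, we obtain almost surely, along $\mathbb G$ and for all continuous $f$,
$$\int_0^1f\,U_j[\nu]U_l[\nu]\,dt\to1\{j=l\}\int|\hat\nu|^2S_j\,d\xi\int_0^1f\,dt. \tag{S.7}$$

Fix a sequence of even kernels $\rho\in C_c^\infty$ with $\int\rho=1$, along which $\int\{(1+\xi^{2s})\hat\rho-1\}^2S_j\to0$ for all $j$. To construct it, take the Schwartz function with Fourier transform $e^{-\epsilon\xi^2}/(1+\xi^{2s})$, for which the integral is $O(\epsilon^{H_j})$. Then cut it off smoothly far from the origin and renormalize. Along this sequence, the three numbers
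$$c_j'=\int\xi^{2s}\hat\rho\,S_j,\qquad c_j''=\int(\xi^{4s}+\xi^{2s})\hat\rho^2S_j,\qquad c_j'''=\int\{(1-\hat\rho)^2+\xi^{2s}\hat\rho^2\}S_j$$
all tend to $c_j$.

For one such $\rho$ and $\chi_j\in C_c^\infty(0,1)$, put
$$\Phi_j=\chi_jU_j[\rho^{(s)}],\qquad R_j=(-\delta)^s\Phi_j^{(s)}.$$

**Lemma 3.** *Almost surely, along $\mathbb G$ and uniformly over centered $f\in L^2$,*
$$\int R_jf(X_l)\,dt=1\{l=j\}\,c_j'\int\chi_j\Lambda'(W_j)\,r_jf_{lo}'(X_j)\,dt+o(1)|f|_{r_l},$$
*where $f_{lo}$ is the part of $f$ with frequencies $n\le1/r_j$.*

*Proof.* Write $R,H,r$ for $R_j,H_j,r_j$. By Leibniz's rule, $R(t)=U_j[\varphi_t](t)$, where
$$\varphi_t=(-1)^s\sum_{i=0}^s\binom si\delta^i\chi_j^{(i)}(t)\rho^{(2s-i)}.$$
These kernels are uniformly bounded, have a common compact support and annihilate affine functions. Taylor expansion of the covariance of $W_j$ therefore gives
$$|\operatorname{cov}\{R(t),R(u)\}|\le CD^{2H-4},\qquad \operatorname{cov}\{R(t),W_j(t)-W_j(u)\}=r\,b(t)+e(t,u).$$
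Here
$$b(t)=-\frac{\sigma_j^2}2\int\varphi_t(v)|v|^{2H}dv=c_j'\chi_j(t)+O(\delta),$$
$$e(t,u)=\frac{\sigma_j^2}{2r}\int\varphi_t(v)|t-u-\delta v|^{2H}dv=O(rD^{2H-2}).$$

With $\theta=\pi n$, define
$$\Xi_n=\int_0^1\big[R(t)-1\{l=j,\ n\le1/r\}\,\mathrm i\theta r\,b(t)\big]e^{\mathrm i\theta W_l(t)}dt.$$
By taking real parts and applying the Cauchy–Schwarz inequality, it suffices to show that
$$\sum_{n\ge1}\frac{\mathrm E|\Xi_n|^2}{\min(1,n^2r_l^2)}=O(\delta^\epsilon). \tag{S.8}$$
Let $\Sigma=\sigma_l^2|t-u|^{2H_l}$. We use the following identity for centered jointly Gaussian $A,A',Z$ and constants $y,y'$:
$$\mathrm E\{(A+y)(A'+y')e^{\mathrm i\theta Z}\}=e^{-\theta^2\operatorname{var}Z/2}\big[\operatorname{cov}(A,A')+\{y+\mathrm i\theta\operatorname{cov}(A,Z)\}\{y'+\mathrm i\theta\operatorname{cov}(A',Z)\}\big].$$

For $n\le1/r_l$ it yields
$$\mathrm E|\Xi_n|^2=\iint e^{-\theta^2\Sigma/2}\big[\operatorname{cov}\{R(t),R(u)\}+1\{l=j\}\theta^2e(t,u)e(u,t)\big]dt\,du .$$
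Since $\int R=0$, the exponential multiplying the covariance may be replaced by $e^{-\theta^2\Sigma/2}-1$. As $\sum_nn^{-2}\min(1,n^2\Sigma)\le C\Sigma^{1/2}$, this term contributes to (S.8) at most
$$Cr_l^{-2}\int_0^1v^{H_l}(1+v/\delta)^{2H-4}dv\le C\delta^{1-H_l}.$$
As $\sum_ne^{-\theta^2\Sigma/2}\le C\Sigma^{-1/2}$, the other term contributes at most $C\iint\Sigma^{-1/2}D^{4H-4}$.

For $n>1/r_l$, the covariance of $R(t)$ with $W_l(t)-W_l(u)$ vanishes if $l\ne j$. If $l=j$, it is at most $C\min(r,\Sigma^{1/2})$ in absolute value. Since $\sum_n\theta^2e^{-\theta^2\Sigma/2}\le C\Sigma^{-3/2}$, these frequencies contribute at most $C\iint\Sigma^{-1/2}(D^{2H-4}+D^{-2H})$.

For small $\epsilon$, each of the remaining double integrals is at most $C\int_0^1v^{-H_l}(\delta/v)^\epsilon dv=O(\delta^\epsilon)$. This proves (S.8). □

### S.2.3 Proof of parts 2 and 3

We work on the event where (S.7) and Lemma 3 hold for all the chosen kernels and a countable family of functions $\chi_j$. Choose the family so that, for each interval $J$ with rational end points, its members supported inside $J$ are dense in $L^2(J)$.

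*Part 2.* By (S.4), along a subsequence $r_ju_j$ converges to some $\psi_j$ uniformly and weakly in $W^{1,2}$, while $r_jv_j\to0$ in $L^2$. Put $F=\sum_{j\ge1}\phi_j^\delta(X_j)$ and
$$Q_{J,\delta}=\inf_m\int_J\{(F-m)^2+\delta^{2s}(m^{(s)})^2\}dt.$$

Suppose first that $\delta\in\mathbb G$. Take the $\chi_j$ supported inside $J$, and let $\Phi=\sum_j\Phi_j$ and $R=\sum_jR_j$. Integration by parts gives $\int Rm=\delta^s\int\Phi\,m^{(s)}$. Completing squares, we obtain
$$Q_{J,\delta}\ge2\int RF-\int R^2-\int\Phi^2 .$$
Because $p_j$ is bounded, $\Lambda'(W_j)r_ju_j'(X_j)$ converges weakly in $L^2(dt)$ to $\Psi_j=\Lambda'(W_j)\psi_j'(X_j)$. Lemma 3 and (S.7) then give
$$\liminf Q_{J,\delta}\ge\sum_j\Big\{2c_j'\int\chi_j\Psi_j-c_j''\int\chi_j^2\Big\}.$$
Let $\chi_j\to\Psi_j$ in $L^2(J)$, and then pass to the limit along the kernels $\rho$. The lower bound becomes $\sum_jc_j\int_J\psi_j'(X_j)^2dt$.

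For an arbitrary sequence $\delta$ and a constant $b>0$, apply this argument at the largest grid point below $b\delta$. The limits $\psi_j$ are multiplied by $b^{H_j}$. For fixed $F$, $Q_{J,\delta}$ increases with $\delta$, so
$$\liminf Q_{J,b\delta}\ge\sum_jc_jb^{2H_j}\int_J\psi_j'(X_j)^2dt.$$
Finally, partition $[0,1]$ into rational intervals $J$. Put $\omega_J=\min_J\omega$ and $b_J=(\lambda/\omega_J)^{1/(2s)}$. Then $\|\phi^\delta\|_\delta^2\ge\sum_J\omega_JQ_{J,b_J\delta}$ and $\omega_Jb_J^{2H_j}=\lambda^{a_j}\omega_J^{1-a_j}$. Refining the partition proves part 2.

*Part 3.* Let $F=\psi(X_j)=\psi(W_j)$ and $\rho_\delta=\rho(\cdot/\delta)/\delta$. Let $\nu$ be the unit mass at zero minus $\rho(v)dv$. Taylor's formula and Hölder continuity give, uniformly on $[0,1]$,
$$F-\rho_\delta*F=r_j\psi'(W_j)U_j[\nu]+o(r_j),\qquad \delta^s(\rho_\delta*F)^{(s)}=r_j\psi'(W_j)U_j[\rho^{(s)}]+o(r_j).$$

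Take a finite smooth partition of unity $(\chi_i)$ on $[0,1]$, and let $\omega_i$ be the maximum of $\omega$ on the support of $\chi_i$. Choose $\delta_i\in\mathbb G$ with $\delta_i\sim\delta(\lambda/\omega_i)^{1/(2s)}$, and put $m_\delta=\sum_i\chi_i\cdot(\rho_{\delta_i}*F)$. Then $m_\delta\to F$ uniformly.

The terms of $\delta^sm_\delta^{(s)}$ in which some $\chi_i$ is differentiated are $O(\delta)=o(r_j)$. The penalty on $\psi/r_j$ also tends to zero. By convexity of the square and (S.7),
$$\limsup\|\phi^\delta\|_\delta^2\le c_j'''\lambda^{a_j}\sum_i\omega_i^{1-a_j}\int\chi_i\,\psi'(X_j)^2dt.$$
A fine partition and a suitable $\rho$ make the right side at most $\mathcal D_j(\psi)+\epsilon$.

None of the arguments used the value of the weight on the covariate penalties. This completes the proof of Theorem 1. □

## S.3 Proofs of the Statistical Results

From now on $\delta=N^{-1/(2s)}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $\|\cdot\|_\delta$ and its inner product, with $\omega$ evaluated at the true $\beta$. Since $s\ge2$,
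$$\kappa k\log N=o(N^{1/2}),\qquad r_jh^{-1/2}\asymp\delta^{H_j-s/(2s+1)}. \tag{S.9}$$

### S.3.1 A linear expansion

For $f\in W^{s,2}$, let $f^\circ$ be its natural spline interpolant. We use the following standard facts (Schumaker, 2007). The function $(f-f^\circ)^{(s)}$ is orthogonal to the $s$th derivative of every natural spline on the same knots. Moreover,
$$\|f-f^\circ\|_2\le Ck^{-s}\|f^{(s)}\|_2,\qquad \|f-f^\circ\|_\infty\le Ck^{1/2-s}\|f^{(s)}\|_2 .$$
For a tuple $\phi$, let $\phi^\circ\in\mathcal H_N$ be the tuple of interpolants, with the means of the covariate entries moved into the trend. As $k\delta\to\infty$, we have $\|\phi^\circ\|\le\{1+o(1)\}\|\phi\|$.

B-spline coefficients are bounded by a constant times the supremum norm of the spline. We can therefore take $B'\ge B$, depending only on $B,s,d$, so that $\Theta$ contains the coefficient vector $\theta^\circ$ of $\beta^\circ$ for all $\beta\in\mathcal B$.

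**Lemma 4.** *Uniformly over $\beta\in\mathcal B$, and simultaneously for all $w\in\mathcal H_N$,*
$$\langle\hat\phi-\beta^\circ,w\rangle=\frac1N\sum_i\varepsilon_i\eta_w(T_i)-\frac\lambda N\sum_{l=0}^d\int\beta_l^{(s)}w_l^{(s)}+o_P(N^{-1/2})\|w\|. \tag{S.10}$$
*For a fixed $\beta$, the second term on the right is $o(N^{-1/2})\|w\|$.*

*Proof.* Let $\Delta_i=\theta_i-\theta^\circ$ and $e_i=\eta_i-z_i^\top\theta^\circ$. Condition on all the times and on the earlier responses. Nonexpansiveness of the projection and the choice of $c_0$ give
$$\mathrm E(\Delta_{i+1}^\top A_i\Delta_{i+1}\mid\cdot)\le\Delta_i^\top A_{i-1}\Delta_i-2(z_i^\top\Delta_i)^2+Ce_i^2+Cz_i^\top A_i^{-1}z_i .$$
We have $|\Delta_1|^2\le Ck$, $\sum_i\mathrm Ee_i^2\le CNk^{-2s}$ and $\sum_iz_i^\top A_i^{-1}z_i\le\log\det A_N\le Ck\log N$. Summing over $i$ gives
$$\sum_i\mathrm E(\tilde\eta_i-\eta_i)^2\le Ck\log N. \tag{S.11}$$

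Let $\langle\cdot,\cdot\rangle_N$ be the bilinear form of (2.2), divided by $N$. We claim that, in operator norm on $(\mathcal H_N,\|\cdot\|)$,
$$\langle\cdot,\cdot\rangle_N-\langle\cdot,\cdot\rangle=O_P\{\kappa(k\log N/N)^{1/2}\}=o_P(1). \tag{S.12}$$
With the true weights $\Omega(\eta_i)$, the difference is an average of independent centered forms. By (S.6), its squared Hilbert–Schmidt norm has mean at most $C\kappa^2k/N$. The effect of changing the weights is bounded by (S.6), (S.11) and the Cauchy–Schwarz inequality. This proves (S.12).

Since $\Omega/\mu'=\vartheta'$, Taylor's formula gives
$$\Omega(\tilde\eta_i)(Z_i-\eta_i)=\varepsilon_i+\{\vartheta'(\tilde\eta_i)-\vartheta'(\eta_i)\}\{Y_i-\mu(\eta_i)\}+O\{(\tilde\eta_i-\eta_i)^2\}.$$
By the normal equations, $\langle\hat\phi-\beta^\circ,w\rangle_N$ equals the first two terms of (S.10) plus three linear functionals of $w$:

- The errors $e_i$ give a functional of norm $O_P(k^{-s})$.
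- The quadratic remainder gives one of norm $O_P(\kappa k\log N/N)$.
- The middle term gives a sum of martingale differences, whose squared norm has mean $O(\kappa^2k\log N/N^2)$.

All three norms are $o_P(N^{-1/2})$ by (S.9).

The first term of (S.10) has norm $O_P\{(k/N)^{1/2}\}$ and the second has norm $O(N^{-1/2})$. Hence $\|\hat\phi-\beta^\circ\|=O_P\{(k/N)^{1/2}\}$. By (S.12) and (S.9), replacing $\langle\cdot,\cdot\rangle_N$ by $\langle\cdot,\cdot\rangle$ costs $o_P(N^{-1/2})\|w\|$. This proves (S.10).

For the last claim, approximate $\beta_l^{(s)}$ in $L^2$ by $f\in C_c^\infty(0,1)$. We have $\delta^s\|w_l^{(s)}\|_2\le C\|w\|$, while integration by parts gives $\delta^s|\int fw_l^{(s)}|\le C_f\delta^s\kappa\|w\|=o(1)\|w\|$. □

### S.3.2 Proof of Theorem 2

*Part 1.* Put $\phi_{-j}=\eta_\phi-\phi_j(X_j)$. We first show that, uniformly over $\phi\in\mathcal H$,
$$\int|K_h(x-X_j)|\,|\phi_{-j}|\,dt=o(h^{-1/2})\|\phi\|. \tag{S.13}$$
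Split $[0,1]$ into $\lceil1/\delta\rceil$ equal cells $J$. For $l\in\{0,\dots,d\}\setminus\{j\}$, let
$$\nu_l(J)=h^{-1}\operatorname{Leb}\{t:|X_j(t)-x|\le h,\ X_l(t)\in J\}.$$
Then $\sum_J\nu_l(J)\le C$.

Take $\tau=\delta^2$, and enlarge the filtration by all the paths other than $W_j$. By (S.1), for $t\ge\tau$ the conditional density of $X_j(t)$ at lag $\tau$ is at most $C\tau^{-H_j}$. Cover the windows $[x-h,x+h]$ by boundedly many cells of a grid of mesh $N^{-1/(2s+1)}$, and apply Lemma 1 with $y=\log^2N$. For almost every path and all large $N$,
$$h\,\nu_l(J)\le Ch\delta^{1-2H_j}+C\delta^2\log^2N\le C\delta^{1+\epsilon},$$
where we used $H_j<s/(2s+1)$. Keep this $\epsilon$ fixed. For any numbers $b_J$ it follows that
$$\sum_J\nu_l(J)|b_J|\le C\delta^{\epsilon/2}h^{-1/2}\Big(\delta\sum_Jb_J^2\Big)^{1/2}. \tag{S.14}$$

Write $\phi_{-j}=F+\sum'v_l(X_l)$ with $F=\phi_0+\sum'u_l(X_l)$, where $\sum'$ runs over $l\ne0,j$. By (S.4) and (S.5), $\delta\sum_J\sup_Jv_l^2\le C\|\phi\|^2$. Thus (S.14) bounds the terms $v_l(X_l)$ as required.

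To bound $F$, let $o_{lJ}$ be the oscillation of $u_l(X_l)$ on the time cell $J$. The interval $X_l(J)$ has length at most $\bar r=C\delta^{H_l-\epsilon/4}$, so $o_{lJ}^2\le\bar r\int_{X_l(J)}u_l'^2$. Since $p_l$ is bounded, $\delta\sum_J1\{y\in X_l(J)\}\le C\bar r$ for every $y$. Hence
$$\delta\sum_Jo_{lJ}^2\le C\delta^{-\epsilon/2}\|\phi\|^2.$$
On each cell, apply (S.5) to $\phi_0$ plus the value of $\sum'u_l(X_l)$ at one point of the cell. Using also $F=\eta_\phi-\sum_{l\ge1}v_l(X_l)-u_j(X_j)$, we obtain
$$\sup_J|F|\le C\|u_j\|_\infty+b_J,\qquad \delta\sum_Jb_J^2\le C\delta^{-\epsilon/2}\|\phi\|^2 .$$
Now (S.14) with $l=0$ and $r_j^{-1}=o(h^{-1/2})$ prove (S.13).

Let $w\in\mathcal H_N$ represent the functional $\phi\mapsto K_h*\phi_j(x)$. Put $f=K_h(x-\cdot)/p_j[\omega](x)$. Let $w'\in\mathcal H_N$ be obtained by placing $f^\circ$ in entry $j$ and moving its mean into the trend. Since $\delta=o(h)$, both $\|\eta_{w'}-f(X_j)\|_2$ and $\delta^s\|(w_j')^{(s)}\|_2$ are $o(h^{-1/2})$.

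The weights $\omega$, for $\beta\in\mathcal B$, form a relatively compact subset of $C[0,1]$. The densities $p_j[\omega]$ are therefore equicontinuous. Also $\int|K_h(x-y)\phi_j(y)|dy\le Ch^{-1/2}\|\phi\|$ by (S.4). Together with (S.13), these facts give
$$\langle w',\phi\rangle=K_h*\phi_j(x)+o(h^{-1/2})\|\phi\|,$$
that is, $\|w-w'\|=o(h^{-1/2})$.

Insert $w$ in (S.10). The first term equals $N^{-1}\sum_i\varepsilon_if(X_{ij})+o_P\{(Nh)^{-1/2}\}$, and the others are $o_P\{(Nh)^{-1/2}\}$. Finally, $|K_h*(\beta_j^\circ-\beta_j)|\le Ch^{-1/2}k^{-s}=o\{(Nh)^{-1/2}\}$. This proves part 1.

*Part 2.* Take a centered cosine polynomial with $\psi(x)=1$, and let $\phi^\delta$ be as in Theorem 1(3). Compare $\beta=0$ with $\beta'=e_Nr_j\phi^\delta$, where $e_N=tN^{-s/(2s+1)}$ and $t>0$ is a small constant.

Since $H_j\ge s/(2s+1)$, we have $\|\beta'\|\le CtN^{-1/2}$. For small $t$ and large $N$ it follows that $\beta'\in\mathcal B$. By Pinsker's inequality, the two laws of the data are also within total variation distance $1/2$. Moreover $\|\eta_{\beta'}\|_\infty=o(e_N)$.

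Evaluate (2.1) at both parameters on the same data. The first terms differ by $e_N\{1+o(1)\}$. Under $\beta=0$, the difference of the second terms has mean $o(e_N)$ and variance $o\{(Nh)^{-1}\}$. The two benchmarks therefore differ by $e_N\{1+o_P(1)\}$.

Under $\beta=0$, an estimate with the oracle property would be within $e_N/3$ of both benchmarks with probability at least $1/2-o(1)$. This is impossible. □

### S.3.3 Proofs of Theorems 3–4 and Corollary 1

In Lemma 5 and the proofs of the two theorems, $H_j>s/(2s+1)$ and $a=a_j$.

**Lemma 5.** *Let the true parameters in $\mathcal B$ converge uniformly to a limit, at which $q_j$ is evaluated. Let $\nu$ be a finite linear combination of point masses in $(0,1)$, and let $w\in\mathcal H_N$ represent $L\phi=r_j\int K_h*\phi_j\,d\nu$. Put $v=\lambda^{-a}\operatorname{var}\int\mathbb B_j\,d\nu$. Then $\|w\|^2\to v$, and*
$$\int\omega\eta_w^2\to(1-a)v,\qquad \lambda\delta^{2s}\|w_0^{(s)}\|_2^2\to av,\qquad \delta^{2s}\sum_{l\ge1}\|w_l^{(s)}\|_2^2\to0 .$$

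*Proof.* Replacing the weights by their uniform limit changes norms by a factor $1+o(1)$, so Theorem 1 applies. We have
$$\|w\|^2=\max_{\phi\in\mathcal H_N}\{2L\phi-\|\phi\|^2\}, \tag{S.15}$$
which is bounded by (S.4) and (S.9).

For any sequence bounded in norm, $r_jK_h*v_j\to0$, while $r_ju_j$ converges uniformly along subsequences. Theorem 1(2) therefore bounds the upper limit of (S.15) by
$$\sup_\psi\Big\{2\int\psi\,d\nu-\mathcal D_j(\psi)\Big\},$$
where $\psi$ ranges over centered functions in $W^{1,2}$. Cosine polynomials are dense in this space. Interpolating the tuples of Theorem 1(3) thus gives the matching lower limit. Every centered $\psi$ satisfies $\psi(x)=\int_0^1\psi'(y)(y-1\{y>x\})dy$, so the supremum equals $v$.

Now give the trend penalty the weight $\lambda$ and the covariate penalties a weight $\lambda'$. Then (S.15) is convex and differentiable in $(\lambda,\lambda')\in(0,\infty)^2$, with gradient
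$$-\delta^{2s}\Big(\|w_0^{(s)}\|_2^2,\ \sum_{l\ge1}\|w_l^{(s)}\|_2^2\Big).$$
By the last sentence of Theorem 1, its limit is $\lambda^{-a}\operatorname{var}\int\mathbb B_j\,d\nu$ for every $\lambda'$. When convex functions converge pointwise to a differentiable function, their gradients converge. This gives the last two limits, and the first follows by subtraction. □

*Proof of Theorem 3.* Let $w_x$ represent $\phi\mapsto r_jK_h*\phi_j(x)$, and note that $N^{1/2}r_j=N^{(1-a)/2}$. Uniformly on $I$, $K_h*\beta_j^\circ-\beta_j=O(h^s)=o(N^{-(1-a)/2})$. By Lemma 4, the rescaled error therefore equals, up to a uniformly $o_P(1)$ term,
$$\mathbb Z_N(x)=N^{-1/2}\sum_i\varepsilon_i\eta_{w_x}(T_i).$$
This sum does not depend on the order of the observations, so it is a sum of independent, identically distributed terms. By (S.6) their fourth moments add up to $O(\kappa^2/N)=o(1)$. Lyapunov's theorem and Lemma 5 give the finite-dimensional limits.

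By (S.4) and (S.9), for some $\epsilon>0$,
$$\|w_x-w_{x'}\|\le C|x-x'|^{1/2}+Cr_jh^{-1/2}\min(1,|x-x'|/h)\le C|x-x'|^\epsilon .$$
Under (A2), the $\varepsilon_i$ have bounded conditional moments of every order. Rosenthal's inequality, (S.6) and $\kappa=o(N^{1/2})$ then give $\mathrm E|\mathbb Z_N(x)-\mathbb Z_N(x')|^m\le C_m|x-x'|^{m\epsilon}$ for all $m\ge2$. Kolmogorov's criterion yields tightness. □

*Proof of Theorem 4.* Use Lemma 5 with $\nu$ the unit mass at $x$ and with the stated $\lambda$, so that $v=\lambda^{-a}G_j(x)$. The asserted value of the risk equals $N^{-(1-a)/2}z\{v/(1-a)\}^{1/2}$.

For the upper bound, take any sequence $\beta^*+\phi\in\mathcal B_N$ and multiply the error by $N^{(1-a)/2}$. As in the preceding proof, the stochastic term of (S.10) converges to $N(0,(1-a)v)$. In the penalty term, the contribution of $\beta^*$ vanishes by Lemma 4, and those of $\phi_1,\dots,\phi_d$ vanish by Lemma 5. The contribution of $\phi_0$ is at most $M\lambda\delta^s\|w_0^{(s)}\|_2\to M(\lambda av)^{1/2}$. Thus
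$$\limsup N^{(1-a)/2}\mathcal R_N\{\hat\beta_j(x)\}\le z\{(1-a)v\}^{1/2}+M(\lambda av)^{1/2}=z\{v/(1-a)\}^{1/2}.$$

For the lower bound, evaluate $\omega$ at $\beta^*$, and fix $0<t<z\{(1-a)v\}^{-1/2}$ and a small $\epsilon>0$. The proof of Lemma 5 provides a cosine polynomial $\psi$ and interpolated tuples $w'$ that attain (S.15) to within $\epsilon^2$. Equivalently, $\|w'-w\|\le\epsilon$. In particular $\psi(x)=\lim Lw'\ge v-\epsilon v^{1/2}$.

Replace $w_j'$ by $\psi/r_j$, which changes $w'$ by $o(1)$ in norm, and put $\phi=tN^{-1/2}w'$. If $\epsilon$ is small enough, Lemma 5 gives
$$\limsup N\int\omega\eta_\phi^2<z^2,\qquad \limsup\|\phi_0^{(s)}\|_2^2<\frac{az^2}{(1-a)\lambda}=M^2 .$$
The only nonzero covariate entry is $\phi_j=tN^{-(1-a)/2}\psi$. By (S.6), all entries are uniformly $o(1/\log N)$. Hence $\beta^*\pm\phi\in\mathcal B_N$ for large $N$.

Along any subsequence on which $N\int\omega\eta_\phi^2\to\zeta^2$, with $0\le\zeta<z$, expand the exponential family likelihood to second order. By the central limit theorem, the log likelihood ratio of $\beta^*+\phi$ to $\beta^*-\phi$ converges to $N(\pm2\zeta^2,4\zeta^2)$ under $\beta^*\pm\phi$. The two error probabilities of any test therefore sum to at least $2P\{N(0,1)>\zeta\}+o(1)$, which eventually exceeds $2\alpha$.

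If $\mathcal R_N(\hat b)<\phi_j(x)$, the test $1\{\hat b>\beta_j^*(x)\}$ would have both error probabilities at most $\alpha$. Consequently
$$\liminf N^{(1-a)/2}\inf_{\hat b}\mathcal R_N(\hat b)\ge t(v-\epsilon v^{1/2}).$$
Let $\epsilon\to0$, and then let $t$ increase to its upper limit. □

*Proof of Corollary 1.* Let $V_0\subset\mathcal H_N$ be the space of trends, and let $V_1$ be the space of covariate effects plus constants. Their intersection consists of the constants. A sweep maps the error by the product of the projections onto $V_0^\perp$ and $V_1^\perp$ for $\langle\cdot,\cdot\rangle_N$. Its spectral radius is the squared cosine of the smallest nonzero principal angle between $V_0$ and $V_1$, namely
$$1-\inf_{f\in V_1\setminus V_0}\frac{\operatorname{dist}(f,V_0)^2}{\operatorname{dist}(f,V_0\cap V_1)^2}.$$
By (S.12), passing to $\langle\cdot,\cdot\rangle$ changes the infimum by a factor $1+o_P(1)$. Its reciprocal, multiplied by $r_1^2=N^{-H_1/s}$, then equals
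$$\sup_{\phi\in\mathcal H_N,\ \|\phi\|=1}\ \inf_c\int(r_1\phi_1-c)^2p_1[\omega]+O(r_1^2).$$
By Theorem 1(2) the upper limit is at most $1/\gamma_1$. By Theorem 1(3) and interpolation, the lower limit is at least $1/\gamma_1$. Positivity of $\gamma_1$ follows from (A1) and Poincaré's inequality. □

## References

Armstrong, T. B. and Kolesár, M. (2018), 'Optimal inference in a class of regression models', *Econometrica* **86**, 655–683.

Berman, S. M. (1973), 'Local nondeterminism and local times of Gaussian processes', *Indiana University Mathematics Journal* **23**, 69–94.

Buja, A., Hastie, T. and Tibshirani, R. (1989), 'Linear smoothers and additive models', *The Annals of Statistics* **17**, 453–510.

Datta, A. and Stein, M. L. (2025), 'Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding', arXiv:2506.09267.

Dominici, F., McDermott, A. and Hastie, T. J. (2004), 'Improved semiparametric time series models of air pollution and mortality', *Journal of the American Statistical Association* **99**, 938–948.

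Dong, C. and Linton, O. (2018), 'Additive nonparametric models with time variable and both stationary and nonstationary regressors', *Journal of Econometrics* **207**, 212–236.

Donoho, D. L. (1994), 'Statistical estimation and optimal recovery', *The Annals of Statistics* **22**, 238–270.

Fan, J., Heckman, N. E. and Wand, M. P. (1995), 'Local polynomial kernel regression for generalized linear models and quasi-likelihood functions', *Journal of the American Statistical Association* **90**, 141–150.

Friz, P. and Shekhar, A. (2013), 'Doob–Meyer for rough paths', *Bulletin of the Institute of Mathematics, Academia Sinica* **8**, 73–84.

Hazan, E., Agarwal, A. and Kale, S. (2007), 'Logarithmic regret algorithms for online convex optimization', *Machine Learning* **69**, 169–192.

Horowitz, J., Klemelä, J. and Mammen, E. (2006), 'Optimal estimation in additive regression models', *Bernoulli* **12**, 271–298.

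Huang, X. (2026), 'The spatial confounding endgame: resolution, roughness, and the limits of effect estimation', arXiv:2611.38577.

Huber, P. J. (1968), 'Robust confidence limits', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **10**, 269–278.

Kabluchko, Z. and Lifshits, M. (2017), 'Least energy approximation for processes with stationary increments', *Journal of Theoretical Probability* **30**, 268–296.

Mammen, E., Linton, O. and Nielsen, J. (1999), 'The existence and asymptotic properties of a backfitting projection algorithm under weak conditions', *The Annals of Statistics* **27**, 1443–1490.

Mandelbrot, B. B. and Van Ness, J. W. (1968), 'Fractional Brownian motions, fractional noises and applications', *SIAM Review* **10**, 422–437.

Rice, J. (1986), 'Convergence rates for partially splined models', *Statistics & Probability Letters* **4**, 203–208.

Schumaker, L. L. (2007), *Spline Functions: Basic Theory*, 3rd edn, Cambridge University Press.

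Tropp, J. A. (2012), 'User-friendly tail bounds for sums of random matrices', *Foundations of Computational Mathematics* **12**, 389–434.

Yang, Y., Yao, F. and Zhao, P. (2024), 'Online smooth backfitting for generalized additive models', *Journal of the American Statistical Association* **119**, 1215–1228. Earlier version by Y. Yang and F. Yao, arXiv:2112.09497.

Yu, K., Park, B. U. and Mammen, E. (2008), 'Smooth backfitting in generalized additive models', *The Annals of Statistics* **36**, 228–260.
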